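\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed}

\newtheorem{THM}{Theorem}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{ASS}{Assumption}
\newtheorem{ALG}{Algorithm}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EX}[THM]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mD}{\bm D}
\newcommand{\mQ}{\bm Q}
\newcommand{\mI}{\bm I}
\newcommand{\mX}{\bm X}
\newcommand{\mZ}{\bm Z}
\newcommand{\mS}{\bm\Sigma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bf Global Sparse Optimization by Adaptive Extrapolation}
\end{center}
\begin{center}
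Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Ochs and Pock showed that a proximal gradient step with optimized extrapolation along $R$ directions is a proximal step in an ``identity minus rank $R$'' metric, and proved that limit points are stationary. We use such steps to obtain global guarantees under the non-convex constraint that at most $k$ of $N$ variables are non-zero. The objective has to be strongly convex only modulo the $R$ directions, with condition number $\kappa$. For a free parameter $s$, our algorithm approaches the best $k$-sparse objective value at a linear rate, uses $O(\kappa k+s)$ non-zeros, and costs $(1+R/s)^k\poly(N)$ per iteration. Small eigenvalues therefore matter only through their number. In particular, $O(\kappa k)$ non-zeros are achieved at cost $e^R\poly(N)$, and this exponent is essentially optimal under the Exponential Time Hypothesis. For sparse regression with a known Gaussian covariance that has $R$ arbitrarily small eigenvalues, polynomial time suffices with $O(\kappa k\log N+kR/\log N)$ samples. Earlier bounds for this problem were exponential or at least quadratic in $k$.
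\end{abstract}

\section{Introduction}

Minimizing a smooth function over vectors with few non-zero entries is one of the basic non-convex problems of signal processing and statistics. It is hard in general, even approximately \cite{Nat95,FKT15}. Nevertheless, hard thresholding, greedy selection and $\ell_1$-relaxation have global guarantees when the objective is well conditioned on sparse vectors. These guarantees deteriorate with the smallest restricted eigenvalue, and a single near-dependency between a few variables makes them void.

The situation for linear systems is much better. There, a few small eigenvalues are removed by an exact search over their eigenspace, after which only the rest of the spectrum matters. This does not carry over directly to sparse problems, because a move along an eigenvector destroys sparsity.

Ochs and Pock \cite{OP19} found a way to combine a subspace search with a non-convex term $g$. Their method, adaptive FISTA (aFISTA), places the search \emph{before} the proximal mapping. It extrapolates along the columns of a matrix $\mD\in\R^{N\times R}$ and optimizes the extrapolation parameters together with the new point. In its simplest form, the step from $\bar x$ is
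\begin{equation}\label{eq:epg}\tag{EPG}
  y^{(\beta)}=\bar x+\mD\beta,\qquad
  \min_{x\in\R^N}\ \min_{\beta\in\R^R}\ g(x)+\tfrac12\norm{x-y^{(\beta)}}^2 .
\end{equation}
For quadratic objectives they identified their step with a proximal quasi-Newton step whose metric is a rank-$R$ reduction of the base metric, and this holds for non-convex $g$. Two questions remain. The efficient methods to which they refer for computing the step require $g$ to be convex, so how can the non-convex step be computed? And since stationarity is already guaranteed without extrapolation, what does optimized extrapolation gain on a non-convex problem?

We answer both questions for the sparsity constraint. Up to a controlled increase of the support, the search over $\beta$ can be replaced by a short list of least squares problems, which is drawn once and works for all points. Alternating this step with greedy selection reaches the \emph{globally} optimal $k$-sparse value, with no assumption on the curvature along $\im(\mD)$. Guessing a set of $s$ coordinates that contains the optimal support takes at least $(N/s)^k$ trials on average. Up to polynomial factors, our list has length $(1+R/s)^k$, as if the problem had only $R+s$ variables.

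Section~\ref{sec:related} discusses earlier work and lists the contributions. Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} contains the algorithm, the main theorem and a lower bound, and Section~\ref{sec:regression} applies the theorem to sparse regression. We end with open problems.

\section{Related work}\label{sec:related}

\paragraph{Proximal mappings in low-rank metrics.}
For convex $g$, the proximal mapping in a diagonal plus or minus rank-$R$ metric reduces to a root finding problem in dimension $R$ \cite{BF12,BFO19}. If $g$ is the sparsity constraint, \eqref{eq:epg} is the least trimmed squares problem of fitting $R$ parameters to $N$ observations while discarding $k$ of them. Exact algorithms take time $N^{O(R)}$ \cite{MNPSW14}; see \cite{DDW20} for extensions. In the special case of a zero residual, one seeks to violate as few linear equations as possible. Berman and Karpinski \cite{BK02} approximate this number within a factor $O(R/\log R)$ in randomized polynomial time.

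\paragraph{Sparse convex optimization.}
Let $\tilde\kappa$ denote the usual restricted condition number. To come within $\varepsilon$ of the best $k$-sparse value, greedy selection needs $O(\tilde\kappa k\log(1/\varepsilon))$ non-zeros \cite{Nat95,SSZ10}, and iterative hard thresholding needs $O(\tilde\kappa^2k)$ \cite{JTK14}. Axiotis and Sviridenko \cite{AS21,AS22} reduced this to $O(\tilde\kappa k)$. In our setting, $\tilde\kappa$ can be infinite.

\paragraph{Regression with correlated designs.}
Exhaustive search learns a $k$-sparse predictor from $O(k\log N)$ Gaussian samples for every covariance, whereas the standard analysis of the Lasso needs a restricted eigenvalue condition \cite{BRT09}. The work closest to ours is by Kelner, Koehler, Meka and Rohatgi \cite{KKMR23}. They consider a known covariance with $R$ small and $R'$ large outlying eigenvalues, whose remaining eigenvalues have ratio $\kappa$. Their polynomial-time method uses on the order of
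\[
  \kappa k\log N+k^{O(k)}R+R'
\]
samples, times a logarithm of the signal-to-noise ratio. In \cite{KKMR24} they obtain a polynomial dependence on $k$, which is at least quadratic, without knowing the covariance. For an unknown covariance there is evidence that efficient algorithms need about $k^2$ samples, already with one small eigenvalue \cite{KKMR24,BDT24}.

\paragraph{Techniques.}
Sampling in the hope of missing all outliers goes back to \cite{Pra62,FB81}. Cohen et al.\ \cite{CLMMPS15} showed that a uniform sample of the rows of a matrix approximates it spectrally once a few rows are reweighted, with a logarithmic loss. We prove a one-sided version without this loss. It combines the leave-one-out counting of sampling lemmas \cite{GW01,CLMMPS15} with a barrier in the spirit of \cite{BSS12}. The loop in Algorithm~\ref{alg:list} is the filter of robust statistics \cite{DK23}. Alternately pruning and enlarging a support is the principle of CoSaMP \cite{NT09}.

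\subsection{Contribution}

\paragraph{Global convergence without a smallest eigenvalue.}
Theorem~\ref{thm:main} replaces $\tilde\kappa$ in the bound $O(\tilde\kappa k)$ by a condition number that ignores $R$ directions. The price is a factor of at most $e^R$ in time, or $O(kR/\log N)$ additional non-zeros, or a trade-off between the two. Theorem~\ref{thm:eth} shows that $e^R$ cannot be replaced by $\exp(R^{1-\gamma})$ for any $\gamma>0$, unless the Exponential Time Hypothesis fails.

\paragraph{The non-convex rank-$R$ step.}
As a special case, the optimal value of the sparsity-constrained aFISTA step is matched to any accuracy with $O(k)$ non-zeros at cost $e^R\poly(N)$ per digit (Corollary~\ref{cor:prox}).

\paragraph{Relation to \cite{KKMR23} and \cite{KKMR24}.}
In the setting of \cite{KKMR23}, Theorem~\ref{thm:stat} reduces the term $k^{O(k)}R$ to $kR/\log N$ in polynomial time and removes the dependence of the sample size on the signal-to-noise ratio. For bounded $\kappa$ and $R'=O(k)$, it attains the minimax rate for every $R$ in time $\exp(R/\log(eN/k))\poly(N)$. Unlike \cite{KKMR24}, we use knowledge of the covariance.

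\section{The Optimization Problem}\label{sec:problem}

We work in $\R^N$, $N\geq3$, with the Euclidean norm $\norm{\cdot}$ and the standard basis $e_1,\dots,e_N$. We write $[N]=\{1,\dots,N\}$ and $\norm{x}_0=|\supp x|$, and call $x$ $k$-sparse if $\norm x_0\leq k$. For $A\subset[N]$, the vector $x_A$ and the matrix $\mD_A$ consist of the entries and rows indexed by $A$, and $A^c=[N]\setminus A$. Logarithms are natural.

Let $\mD\in\R^{N\times R}$ with $1\leq R<N$ be given, and let $\mQ$ be the orthogonal projection onto $\im(\mD)^\perp$. It induces the seminorm
\[
  \norm{x}_{\mQ}^2:=\langle x,\mQ x\rangle=\min_{\beta\in\R^R}\norm{x+\mD\beta}^2 .
\]
For $k\in[N]$, we study the problem
\begin{equation}\label{eq:P}\tag{P}
  f^*:=\min\{f(x):\ \norm{x}_0\leq k\}.
\end{equation}
A parameter $s\in[1,N^2]$ controls the trade-off between sparsity and time.

\begin{ASS}\label{ass}
Let $0<\mu\leq L$, $\kappa:=L/\mu$ and $\bar k:=10^5\kappa k+48s$.
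\begin{itemize}
\item[(i)] $f\colon\R^N\to\R$ is differentiable and attains its minimum on every coordinate subspace.
\item[(ii)] $f(x+te_i)\leq f(x)+t\,\partial_if(x)+\frac L2t^2$ for all $x\in\R^N$, $t\in\R$ and $i\in[N]$.
\item[(iii)] Whenever $|\supp x\cup\supp x'|\leq\bar k$,
\begin{equation}\label{eq:rsc}
  f(x')\geq f(x)+\langle\nabla f(x),x'-x\rangle+\frac\mu2\norm{x'-x}_{\mQ}^2 .
\end{equation}
\end{itemize}
\end{ASS}

\begin{REM}\label{rem:ls}
With $\mQ$ replaced by $\mI$, condition (iii) is restricted strong convexity. For a least squares function whose Hessian $\bm H$ has eigenvalues $\lambda_1\leq\dots\leq\lambda_N$ with $\lambda_{R+1}>0$, let $\mD$ consist of the first $R$ eigenvectors. Then Assumption~\ref{ass} holds with $\mu=\lambda_{R+1}$ and $L=\max\{\mu,\max_i\bm H_{ii}\}$, whatever the values of $\lambda_1,\dots,\lambda_R$.
\end{REM}

\begin{EX}
Standard methods fail already for $R=\kappa=1$ and $k=2$. Let
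\[
  u=\frac{(0,0,1,\dots,1)}{\sqrt{N-2}},\qquad x^*=N(e_1+e_2),\qquad \mD=x^*-u,\qquad f(x)=\tfrac12\norm{x-x^*}_{\mQ}^2 .
\]
Then $f^*=0$. If $x_1=x_2=0$, we have $2f(x)=\min_t\,\norm{x-(1-t)u}^2+2N^2t^2$. Let $A\subsetneq\{3,\dots,N\}$, $a=1-|A|/(N-2)$ and $t=a/(2N^2+a)$. The minimizer of $f$ with support in $A$ equals $(1-t)u$ on $A$ and has value at least $a/3$. Its gradient has entries of modulus $tN\leq1/(2N)$ in the first two coordinates, and of the larger modulus $(1-t)/\sqrt{N-2}$ in the other coordinates outside $A$. Hence greedy selection picks all $N-2$ wrong coordinates first. Moreover, each of these points is a fixed point of iterative hard thresholding at sparsity $|A|$, for every step size below $1$.
\end{EX}

\section{The Sampled Extrapolation Algorithm}\label{sec:alg}

We first describe the update step and the list on which it depends. The full method follows in Section~\ref{sec:main-alg} and its analysis in Section~\ref{sec:conv}. The longer proofs are collected in the appendix.

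\subsection{The Extrapolated Thresholding Step}

Let $g$ be the indicator function of the $k$-sparse vectors. For fixed $\beta$, problem \eqref{eq:epg} is solved by keeping the $k$ largest entries of $y^{(\beta)}$. A good $\beta$ makes all other entries small. We therefore choose $\beta$ to make the entries small on a test set $T$, which we hope is disjoint from the unknown support. The coordinates that $T$ does not control form a set $H$ and are always kept. For a pair $(T,H)$ of disjoint sets and a point $\bar x$, the step is
\begin{equation}\label{eq:step}\tag{sEPG}
\begin{aligned}
  \beta&\in\argmin_{\beta'\in\R^R}\norm{(\bar x+\mD\beta')_T},\qquad y=\bar x+\mD\beta,\\
  B&=\text{the indices of the $k$ largest $|y_i|$ with $i\notin T\cup H$},\\
  A&=H\cup B .
\end{aligned}
\end{equation}
Ties are broken arbitrarily. If fewer than $k$ indices are available, $B$ contains all of them. The output of the step is the set $A$.

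\subsection{Efficient Computation of the Update Step}

The set $H$ can be kept small because of the following fact, which holds for every matrix, regardless of its conditioning.

\begin{LEM}[Spectral sampling]\label{lem:sampling}
Let $I\subset[N]$ and $p\in(0,1)$, and let $T$ contain each element of $I$ independently with probability $p$. There is a set $H_0\subset I\setminus T$, depending on $T$, such that $\E|H_0|\leq4R(1-p)/p$ and
\[
  \norm{\mD_{I\setminus(T\cup H_0)}\beta}^2\leq\frac4p\norm{\mD_T\beta}^2\qquad\text{for all }\beta\in\R^R .
\]
\end{LEM}
We prove this in Section~\ref{proof:sampling}. The next procedure finds such sets up to constant factors. It does not involve $f$.

\begin{framed}
\begin{ALG}[Construction of the list]\label{alg:list}\
\begin{itemize}
\item \emph{Parameters}: $\delta\in(0,1/2]$, $p=R/(R+s)$ and
\[
  K=\Big\lceil\frac{16}{p}\Big(1+\frac Rs\Big)^k\big((k+1)\log N+\log(2/\delta)\big)\Big\rceil .
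\]
\item \emph{Repeat $K$ times, independently}:
\begin{enumerate}
\item Put each $i\in[N]$ into $T$ independently with probability $p$. Set $\omega_i=1$ for $i\notin T$.
\item While there is $v\in\im(\mD)$ with $\sum_{i\notin T}\omega_iv_i^2>\frac8p\norm{v_T}^2$, set $\bar v=\max\{v_i^2:i\notin T,\ \omega_i>0\}$ and replace each $\omega_i$ by $\omega_i(1-v_i^2/\bar v)$.
\item Set $H=\{i\notin T:\omega_i<1/2\}$. If $|H|\leq3k+24s$, append $(T,H)$ to the list $\mathcal L$.
\end{enumerate}
\end{itemize}
\end{ALG}
\end{framed}

Each pass of the loop sets a positive weight to zero, so there are at most $N$ passes. A pass looks for a direction of negative curvature of a symmetric $R\times R$ matrix, which is done by symmetric elimination. In total, $O(KN^2R^2)$ arithmetic operations suffice.

We call $\mathcal L$ \emph{complete} if, for every $\bar x\in\R^N$ and every $k$-sparse $x^*$, there is a pair in $\mathcal L$ for which the output $A$ of \eqref{eq:step} satisfies
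\begin{equation}\label{eq:complete}
  \norm{x^*_{A^c}}\leq18\,\norm{\bar x-x^*}_{\mQ}.
\end{equation}
The left side is a Euclidean norm, while the right side ignores $\im(\mD)$. Thus the step converts information modulo $\im(\mD)$ into information on coordinates.

\begin{THM}\label{thm:list}
The list produced by Algorithm~\ref{alg:list} is complete with probability at least $1-\delta$.
\end{THM}
See Section~\ref{proof:list} for the proof.

\subsection{The Algorithm}\label{sec:main-alg}

Each set $A$ is enlarged by fully corrective greedy selection. Let $n=2\lceil144^2\kappa k\rceil$, set $A_0=A$, and compute for $\ell=0,\dots,n$
\begin{equation}\label{eq:greedy}
  u_\ell\in\argmin_{\supp x\subset A_\ell}f(x),\qquad A_{\ell+1}=A_\ell\cup\{i_\ell\},
\end{equation}
where $i_\ell$ maximizes $|\partial_if(u_\ell)|$. We stop early if the gradient vanishes, which happens after at most $N$ steps. The last point $u_\ell$ is called the \emph{completion} of $A$.

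\begin{framed}
\begin{ALG}[Sampled adaptive extrapolation]\label{alg:main}\
\begin{itemize}
\item \emph{Optimization problem}: \eqref{eq:P} under Assumption~\ref{ass}.
\item \emph{Initialization}: Compute $\mathcal L$ by Algorithm~\ref{alg:list}. Set $x^0=\hat x^0=0$.
\item \emph{Update for $j\geq0$}:
\begin{enumerate}
\item For each $(T,H)\in\mathcal L$, apply \eqref{eq:step} to $\bar x=x^j$ and compute the completion of the resulting set. Let $U$ be the set of these completions.
\item Let $x^{j+1}$ minimize $f$ over $U\cup\{x^j\}$.
\item Let the output $\hat x^{j+1}$ minimize $f$ over $\{\hat x^j,x^{j+1}\}\cup\{(x^j+u)/2:u\in U\}$.
\end{enumerate}
\end{itemize}
\end{ALG}
\end{framed}

The midpoints are only candidates for the output. They are never used as iterates, so supports do not accumulate.

\subsection{Convergence Analysis}\label{sec:conv}

\begin{THM}[Global convergence]\label{thm:main}
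Let Assumption~\ref{ass} hold and let $\mathcal L$ be complete, which happens with probability at least $1-\delta$. Then, for all $j\geq0$,
\[
  \norm{\hat x^j}_0\leq10^5\kappa k+48s
  \qquad\text{and}\qquad
  f(\hat x^j)-f^*\leq2^{-j}\big(f(0)-f^*\big).
\]
The initialization and each iteration take $(1+R/s)^k\poly(N,\log(1/\delta))$ arithmetic operations, evaluations of $f$ and $\nabla f$, and minimizations of $f$ on a fixed support.
\end{THM}
The proof is given in Section~\ref{proof:main}. Minimization on a fixed support is a convex problem here. For least squares it is a linear system, so the theorem then bounds the total number of arithmetic operations. Three choices of $s$ are of particular interest:
\[
\begin{array}{c|c|c}
 s&\text{non-zeros}&\text{upper bound on }(1+R/s)^k\\ \hline
 k&O(\kappa k)&e^R\\
 R&O(\kappa k+R)&2^k\\
 \max\{k,\,kR/\log N\}&O(\kappa k+kR/\log N)&N
\end{array}
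\]

\subsubsection{Discussion of the Complexity}

The exponent in the first row is nearly optimal, even if $\kappa=1$ and the sparsity may be exceeded by an arbitrary constant factor.

\begin{THM}\label{thm:eth}
Assume the randomized Exponential Time Hypothesis, and let $c\geq1$ and $\gamma\in(0,1)$. Consider $f(x)=\frac12\norm{x-z}_{\mQ}^2$ with rational $\mD$ and $z$. No randomized algorithm, given $\mD$, $z$, $k$ and $\varepsilon>0$, finds with probability at least $2/3$ a point with $\norm x_0\leq ck$ and $f(x)\leq f^*+\varepsilon$ in time $\exp(R^{1-\gamma})$ times a polynomial in the input length and $1/\varepsilon$.
\end{THM}
The proof, in Section~\ref{proof:eth}, applies the reduction of Arora, Babai, Stern and Sweedyk \cite{ABSS97} to the label cover instances of \cite{MR10}.

\subsection{Relation to Proximal Quasi-Newton Methods}

By the equivalence theorem of \cite{OP19}, the aFISTA step for a quadratic function, with base metric $\bm T$ and $R$ directions, minimizes $g+q$. Here
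\[
  q(x)=\tfrac12\langle x-z,(\bm T-\bm U^\top\bm U)(x-z)\rangle
\]
for explicit $z\in\R^N$ and $\bm U\in\R^{R\times N}$.

\begin{COR}\label{cor:prox}
Let $\bm T$ be diagonal and positive definite, and let $\bm T-\bm U^\top\bm U$ be positive semi-definite. With probability at least $1-\delta$, a point $x$ with
\[
  \norm x_0=O(k),\qquad q(x)\leq\min_{\norm{x'}_0\leq k}q(x')+2^{-j}q(0)
\]
is found in $(j+1)\,e^R\poly(N,\log(1/\delta))$ operations.
\end{COR}
\begin{proof}
The substitution $x\mapsto\bm T^{1/2}x$ preserves supports, so we may assume $\bm T=\mI$. With $\mD=\bm U^\top$ we have $\mQ\preceq\mI-\bm U^\top\bm U\preceq\mI$. Apply Theorem~\ref{thm:main} with $L=\mu=1$ and $s=k$.
\end{proof}

In particular, for any regression design with $R$ parameters, the optimal least trimmed squares loss with $k$ outliers can be matched at this cost by discarding $O(k)$ observations.

\section{Application to Sparse Linear Regression}\label{sec:regression}

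We observe $\mX\in\R^{m\times N}$ with independent rows of law $\mathcal N(0,\mS)$, and
\[
  b=\mX x^\circ+\xi,\qquad\norm{x^\circ}_0\leq k,
\]
where $\xi\sim\mathcal N(0,\sigma^2\mI)$ is independent of $\mX$. The error of an estimate $\theta$ is its excess prediction risk $\norm{\theta-x^\circ}_{\mS}^2=\langle\theta-x^\circ,\mS(\theta-x^\circ)\rangle$.

An eigendecomposition of $\mS$, with eigenvalues $0\leq\lambda_1\leq\dots\leq\lambda_N$, is given. Fix $R\geq1$ and $R'\geq0$ with $R+R'<N$ and $\lambda_{R+1}>0$, and set
\[
  \lambda_-=\lambda_{R+1},\qquad\lambda_+=\lambda_{N-R'},\qquad\kappa_{\mS}=\lambda_+/\lambda_- .
\]
Let $\mD$ consist of the first $R$ eigenvectors, and let $W$ be the span of the last $R'$. We absorb the large eigenvalues in a ridge-penalized dense component, as in \cite{CHL17}:
\begin{equation}\label{eq:statf}
  f(x)=\min_{w\in W}\ \frac1{2m}\norm{\mX(x+w)-b}^2+\frac{\lambda_-}2\norm w^2 .
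\end{equation}
We run Algorithm~\ref{alg:main} with $L=4\lambda_+$ and $\mu=\lambda_-/5$. The estimate is $\theta^j=\hat x^j+w^j$, where $w^j$ attains the minimum in \eqref{eq:statf} at $\hat x^j$. For $R'=0$ it is sparse.

\begin{THM}\label{thm:stat}
There is an absolute constant $C$ with the following property. Let $k\leq s\leq N^2$ and
\[
  m_0=\kappa_{\mS}\,k\log(eN/k)+s+R'+\log(1/\delta).
\]
If $m\geq Cm_0$, then with probability at least $1-2\delta$, for all $j\geq0$,
\[
  \norm{\theta^j-x^\circ}_{\mS}^2\leq C\,\frac{\sigma^2m_0}{m}+2^{3-j}\,\frac{\norm b^2}m .
\]
Computing $\theta^j$ takes $(j+1)(1+R/s)^k\poly(N,m)$ arithmetic operations.
\end{THM}
This is proved in Section~\ref{proof:stat}.

\begin{REM}
The choice $s=\max\{k,kR/\log N\}$ gives polynomial time with $O(\kappa_{\mS}k\log N+kR/\log N+R')$ samples for fixed $\delta$.

Now let $s=k\log(eN/k)$, and let $\kappa_{\mS}$ be bounded and $R'=O(s)$. The error bound becomes $O(\sigma^2k\log(eN/k)/m)$, which is the minimax rate already for $\mS=\mI$ \cite{Ver12}. The cost factor is at most $\exp(R/\log(eN/k))$. For $k\leq N^{0.99}$, the optimal rate is therefore reached in polynomial time with $O(\log^2N)$ arbitrarily small eigenvalues. For $R\leq N^\alpha$ it is reached with $N^{\alpha k+O(1)}$ operations per iteration, provided $m$ is polynomial in $N$. Exhaustive search has to examine $\binom Nk$ supports.
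\end{REM}

\section{Conclusion}

Optimized extrapolation makes a thresholding step insensitive to a prescribed subspace. We have shown that this removes the need for curvature along that subspace in sparse optimization, at a cost governed by its dimension. The result is a global guarantee for problems on which greedy selection and hard thresholding fail, and a sample bound for ill-conditioned regression that is linear in the sparsity.

These are complexity results. The constants are large and have not been optimized, the subspace must be known, and we report no experiments. It remains open whether the term $kR/\log N$ can be reduced in polynomial time. For sparse outputs, a polynomial improvement would also improve the approximation ratio of \cite{BK02}. For estimators that need not be sparse, Theorem~\ref{thm:eth} gives no lower bound. Other non-convex terms, such as rank constraints, are a further open direction.

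\appendix

\section{Preliminaries}

We use the following known results.

\begin{LEM}[Chernoff bounds]\label{lem:chernoff}
If $Y$ is binomial, then $\Prob(Y<\E Y/2)\leq e^{-\E Y/8}$ and $\Prob(Y>2\E Y)\leq e^{-\E Y/3}$.
\end{LEM}

\begin{LEM}[Gaussian bounds, see \cite{DS01}]\label{lem:gauss}
Let $\mX$ and $\xi$ be as in Section~\ref{sec:regression}, let $F\subset\R^N$ be a fixed subspace of dimension at most $d$, and let $t>0$. With probability at least $1-3e^{-t^2/2}$, all $u\in F$ satisfy
\[
  \big|\,\norm{\mX u}-\sqrt m\,\norm u_{\mS}\big|\leq(\sqrt d+t)\norm u_{\mS},
  \qquad
  |\langle\xi,\mX u\rangle|\leq\sigma(\sqrt d+t)\norm{\mX u}.
\]
\end{LEM}
The first inequality bounds the extreme singular values of a standard Gaussian matrix on $\mS^{1/2}F$. The second bounds the norm of the projection of $\xi$ onto $\mX F$.

A \emph{label cover instance} consists of a bipartite graph with edge set $E$ and a map $\pi_e\colon[a]\to[a]$ for each edge. A labeling of the vertices by elements of $[a]$ satisfies $e$ if $\pi_e$ maps the label of the left endpoint to the label of the right endpoint.

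\begin{THM}[Moshkovitz and Raz \cite{MR10}]\label{thm:mr}
For each constant $\eta>0$ there are a constant $a$ and a polynomial-time reduction from 3-SAT formulas of size $\nu$ to label cover instances with $\nu^{1+o(1)}$ edges, with the following properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\eta$ of them.
\end{THM}

By the sparsification lemma \cite{IPZ01}, the randomized Exponential Time Hypothesis excludes bounded-error algorithms for 3-SAT with running time $\exp(O(\nu^{1-\gamma}))$, for every $\gamma>0$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{proof:sampling}

Let $d_i^\top$ be the rows of $\mD$. Set $c=4/p$ and fix $\varepsilon>0$. For $T\subset I$ and $\omega\in[0,1]^I$, define
\[
  \mZ(T,\omega)=\varepsilon\mI+\sum_{i\in I}(c\,\mathbf 1_{i\in T}-\omega_i)\,d_id_i^\top,
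  \qquad
  \Phi(T)=\max_{\omega:\ \mZ(T,\omega)\succ0}\ \log\det\mZ(T,\omega)+\frac1c\sum_{i\in I}\omega_i .
\]
The maximum is attained, since $\omega=0$ is feasible and the objective tends to $-\infty$ as $\mZ$ becomes singular. For each $T$ fix a maximizer $\omega(T)$, and put $\mZ(T)=\mZ(T,\omega(T))$ and $\tau_i(T)=d_i^\top\mZ(T)^{-1}d_i$. At the maximizer, the derivative of the objective with respect to $\omega_i$ is $1/c-\tau_i(T)$. Hence
\begin{equation}\label{eq:kkt}
  \omega_i(T)>0\ \Rightarrow\ \tau_i(T)\leq1/c,\qquad
  \omega_i(T)<1\ \Rightarrow\ \tau_i(T)\geq1/c .
\end{equation}

\emph{Changing one element.} Fix $i$, and write $T^-=T\setminus\{i\}$, $T^+=T\cup\{i\}$ and $\tau^\pm=\tau_i(T^\pm)$. The weights $\omega(T^-)$ are feasible for $T^+$, so the determinant formula for rank-one updates gives
\[
  \Phi(T^+)\geq\Phi(T^-)+\log(1+c\tau^-).
\]
If $c\tau^+<1$, then $\mZ(T^+)-c\,d_id_i^\top\succ0$. In that case $\omega(T^+)$ is feasible for $T^-$, and
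\[
  \Phi(T^-)\geq\Phi(T^+)+\log(1-c\tau^+).
\]
Together these give $(1+c\tau^-)(1-c\tau^+)\leq1$, which is trivially true if $c\tau^+\geq1$. With $\zeta_i=\min\{\tau^-,1/c\}$, we obtain from this and from \eqref{eq:kkt} that
\[
  \tau^+\geq\frac{\tau^-}{1+c\tau^-}\geq\frac{\zeta_i}2,
  \qquad\omega_i(T^-)\,\tau^-\leq\zeta_i .
\]
The event $i\in T$ is independent of $T^-$. Therefore
\[
  \E\big[(c\,\mathbf 1_{i\in T}-\omega_i(T))\,\tau_i(T)\big]
  \geq\Big(\frac{p(c-1)}2-(1-p)\Big)\E\zeta_i
  =\Big(1+\frac p2\Big)\E\zeta_i\geq\E\zeta_i .
\]

\emph{Counting.} For every $T$,
\[
  \sum_{i\in I}(c\,\mathbf 1_{i\in T}-\omega_i(T))\,\tau_i(T)
  =\tr\big(\mZ(T)^{-1}(\mZ(T)-\varepsilon\mI)\big)\leq R ,
\]
so $\sum_i\E\zeta_i\leq R$. Let $H_0=\{i\in I\setminus T:\omega_i(T)<1\}$. By \eqref{eq:kkt}, $i\in H_0$ implies $i\notin T$ and $c\zeta_i=1$. Using independence again,
\[
  \E|H_0|\leq(1-p)\,c\sum_i\E\zeta_i\leq4R(1-p)/p .
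\]
Moreover, $\mZ(T)\succ0$ implies
\[
  \norm{\mD_{I\setminus(T\cup H_0)}\beta}^2\leq c\norm{\mD_T\beta}^2+\varepsilon\norm\beta^2\qquad\text{for all }\beta .
\]
There are only finitely many maps $T\mapsto H_0$, so one of them occurs along a sequence $\varepsilon\to0$. This map has both required properties.
\qed

\subsection{Proof of Theorem~\ref{thm:list}}\label{proof:list}

\emph{The filter.} Consider one draw $T$ with resulting set $H$, and let $G=(T\cup H)^c$. When the loop ends, $\omega_i\geq1/2$ on $G$. Hence
\begin{equation}\label{eq:dom}
  \norm{v_G}^2\leq\frac{16}p\norm{v_T}^2\qquad\text{for all }v\in\im(\mD).
\end{equation}
Let $H_1\subset T^c$ be any set with $\norm{v_{(T\cup H_1)^c}}^2\leq\frac4p\norm{v_T}^2$ for all $v\in\im(\mD)$. In each pass of the loop,
\[
  \sum_{i\notin T\cup H_1}\omega_iv_i^2\leq\frac4p\norm{v_T}^2<\frac12\sum_{i\notin T}\omega_iv_i^2 .
\]
Index $i$ loses the weight $\omega_iv_i^2/\bar v$, so the pass removes less weight outside $H_1$ than inside. The total weight removed outside $H_1$ is thus at most $|H_1|$. Every element of $H\setminus H_1$ has lost more than $1/2$, which gives $|H|\leq3|H_1|$.

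\emph{One support.} Fix $S\subset[N]$ with $|S|=k$. Call a draw \emph{good for $S$} if $T\cap S=\emptyset$ and the pair is appended to $\mathcal L$. The event $T\cap S=\emptyset$ has probability
\[
  p_0=(1-p)^k=(1+R/s)^{-k}.
\]
Conditionally on it, Lemma~\ref{lem:sampling} applies with $I=S^c$ and gives $\E|H_0|\leq4s$. By Markov's inequality, $|H_0|\leq8s$ with conditional probability at least $1/2$. In that case the choice $H_1=S\cup H_0$ shows that $|H|\leq3k+24s$. So a draw is good for $S$ with probability at least $p_0/2$.

\emph{All supports.} For $i\notin S$, a draw satisfies $T\cap S=\emptyset$ and $i\in T$ with probability $pp_0$. By Lemma~\ref{lem:chernoff} and a union bound, with probability at least
\[
  1-\tbinom Nk(N+1)\,e^{-Kpp_0/16}\geq1-\delta
\]
the following holds for every $S$. At least $Kp_0/4$ draws are good for $S$, and each index belongs to $T$ in at most $2Kpp_0$ of them. On this event, for every $S$ and every $r\in\R^N$, the average of $\norm{r_T}^2$ over the good draws is at most $8p\norm r^2$.

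\emph{Completeness.} Assume this event, and let $\bar x$ and a $k$-sparse $x^*$ be given. Choose $S\supset\supp x^*$ with $|S|=k$. Put $\rho=\norm{\bar x-x^*}_{\mQ}$, and write $\bar x+\mD\beta^*=x^*+r$ with $\norm r=\rho$. Take a draw that is good for $S$ and has $\norm{r_T}^2\leq8p\rho^2$.

Let $\beta$, $y$ and $B$ be as in \eqref{eq:step}, and set $v=\mD(\beta-\beta^*)$ and $\eta=r+v$, so that $y=x^*+\eta$. Since $x^*_T=0$, the choice of $\beta$ makes $-v_T$ the orthogonal projection of $r_T$ onto $\im(\mD_T)$. Hence $\norm{v_T}\leq\norm{r_T}$, and \eqref{eq:dom} yields
\[
  \norm{\eta_G}\leq\rho+\frac4{\sqrt p}\norm{r_T}\leq(1+8\sqrt2)\rho .
\]
Let $S'=S\cap G$. Outside $A=H\cup B$, the vector $x^*$ is supported in $S'\setminus B$. The choice of $B$ and $|S'|\leq k$ give $\norm{y_{S'\setminus B}}\leq\norm{y_{B\setminus S'}}=\norm{\eta_{B\setminus S'}}$. Therefore
\[
  \norm{x^*_{A^c}}\leq\norm{\eta_{S'\setminus B}}+\norm{\eta_{B\setminus S'}}
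  \leq\sqrt2\,\norm{\eta_G}\leq(\sqrt2+16)\rho\leq18\rho .
\]
This is \eqref{eq:complete}.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Define the family
\begin{equation}\label{eq:family}
  \mathcal J=\{H\cup H'\cup P:\ (T,H),(T',H')\in\mathcal L,\ P\subset[N],\ |P|\leq3k+2n\}.
\end{equation}
Every point $u_\ell$ in \eqref{eq:greedy}, and hence every iterate $x^j$, is supported on one set $H$ and at most $k+n$ further indices. So any two such points and any $k$-sparse vector are supported in a common member of $\mathcal J$. The same holds for an output $\hat x^j$ and a $k$-sparse vector. Members of $\mathcal J$ have at most $9k+48s+2n\leq\bar k$ elements, which proves the sparsity bound. The bound on the cost follows from $|\mathcal L|\leq K$ and $1/p\leq1+N^2$, since a completion takes at most $N+1$ minimizations.

For later use, we note that the rest of the proof applies \eqref{eq:rsc} only to points supported in a common member of $\mathcal J$. Let $x^*$ solve \eqref{eq:P}.

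\begin{LEM}\label{lem:completion}
Let $u$ be the completion of an output $A$ of \eqref{eq:step} for a pair in $\mathcal L$, and suppose that $\norm{x^*_{A^c}}\leq18\rho$. Then either $f(u)\leq f^*$, or
\[
  f(u)-f^*\leq\frac{\mu\rho^2}{32}\qquad\text{and}\qquad\norm{u-x^*}_{\mQ}^2\leq\frac{\rho^2}8 .
\]
\end{LEM}
\begin{proof}
Suppose $f(u)>f^*$. The gaps $\Delta_\ell=f(u_\ell)-f^*$ are non-increasing, hence all positive. Put $\gamma_\ell=\norm{\nabla f(u_\ell)}_\infty$ and $\nu=\norm{x^*_{A^c}}_1\leq18\sqrt k\,\rho$. The gradient at $u_\ell$ vanishes on $A_\ell\supset A$, so \eqref{eq:rsc} gives
\begin{equation}\label{eq:gap}
  \Delta_\ell+\frac\mu2\norm{u_\ell-x^*}_{\mQ}^2
  \leq\langle\nabla f(u_\ell),u_\ell-x^*\rangle\leq\gamma_\ell\,\nu .
\end{equation}
In particular $\nu>0$ and $\gamma_\ell>0$. So there is no early stop, and $u=u_n$.

As in \cite{SSZ10}, Assumption~\ref{ass}(ii) and \eqref{eq:gap} imply
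\begin{equation}\label{eq:descent}
  \Delta_{\ell+1}\leq\Delta_\ell-\frac{\gamma_\ell^2}{2L}\leq\Delta_\ell-\frac{\Delta_\ell^2}{2L\nu^2}.
\end{equation}
Thus $1/\Delta_{\ell+1}\geq1/\Delta_\ell+1/(2L\nu^2)$. With $n_0=n/2\geq144^2\kappa k$, we get
\[
  \Delta_n\leq\Delta_{n_0}\leq\alpha:=\frac{2L\nu^2}{n_0}\leq\frac{648\,Lk\rho^2}{144^2\kappa k}=\frac{\mu\rho^2}{32}.
\]

Summing the first inequality of \eqref{eq:descent} over $n_0\leq\ell<n$ shows that some $\ell$ in this range has $\gamma_\ell^2\leq2L\alpha/n_0$, that is, $\gamma_\ell\nu\leq\alpha$. For this $\ell$, \eqref{eq:gap} gives
\[
  \frac\mu2\norm{u_\ell-x^*}_{\mQ}^2\leq\alpha-\Delta_\ell .
\]
Since $\nabla f(u_n)$ vanishes on $A_n\supset A_\ell$, \eqref{eq:rsc} also gives
\[
  \frac\mu2\norm{u_\ell-u_n}_{\mQ}^2\leq f(u_\ell)-f(u_n)\leq\Delta_\ell .
\]
By the triangle inequality, $\norm{u_n-x^*}_{\mQ}^2\leq4\alpha/\mu\leq\rho^2/8$.
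\end{proof}

The values $f(\hat x^j)$ are non-increasing and satisfy $f(\hat x^j)\leq f(x^j)$. It therefore suffices to prove the implication
\[
  f(\hat x^{j+1})>f^*\quad\Longrightarrow\quad f(x^{j+1})-f^*\leq\tfrac12\big(f(x^j)-f^*\big).
\]
Assume $f(\hat x^{j+1})>f^*$, and put $\Delta=f(x^j)-f^*$ and $\rho=\norm{x^j-x^*}_{\mQ}$. By completeness, Lemma~\ref{lem:completion} applies to some $u\in U$. Its second alternative holds, because $f(u)\geq f(\hat x^{j+1})$. Applying \eqref{eq:rsc} from the midpoint to both $x^j$ and $u$ and averaging, we find
\[
  0<f\Big(\frac{x^j+u}2\Big)-f^*\leq\frac\Delta2+\frac{\mu\rho^2}{64}-\frac\mu8\norm{x^j-u}_{\mQ}^2 .
\]
Hence $\norm{x^j-u}_{\mQ}^2\leq4\Delta/\mu+\rho^2/8$, and
\[
  \rho^2\leq2\norm{x^j-u}_{\mQ}^2+2\norm{u-x^*}_{\mQ}^2\leq\frac{8\Delta}\mu+\frac{\rho^2}2 .
\]
So $\mu\rho^2\leq16\Delta$, and $f(x^{j+1})-f^*\leq f(u)-f^*\leq\mu\rho^2/32\leq\Delta/2$.
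\qed

\subsection{Proof of Theorem~\ref{thm:eth}}\label{proof:eth}

Apply Theorem~\ref{thm:mr} with $\eta=1/(2c)$ to a formula of size $\nu$. Introduce variables $x_{e,i}$ for $e\in E$ and $i\in[a]$, and consider the equations
\begin{align*}
  \textstyle\sum_ix_{e,i}&=1&&\text{for all }e,\\
  x_{e,i}&=x_{e',i}&&\text{for all $i$, if $e\neq e'$ share their left endpoint},\\
  \textstyle\sum_{i:\,\pi_e(i)=l}x_{e,i}&=\textstyle\sum_{i:\,\pi_{e'}(i)=l}x_{e',i}&&\text{for all $l$, if $e\neq e'$ share their right endpoint}.
\end{align*}
Add one variable that occurs in no equation, so that the kernel is non-trivial, and set $k=|E|$. A labeling that satisfies all edges gives a $k$-sparse solution, with $x_{e,i}=1$ exactly when $i$ labels the left endpoint of $e$. So the formula is unsatisfiable if the system has no solution. Otherwise, let $z$ be a solution and $\mD$ a basis of the kernel. Then $2f$ is the squared distance to the solution set, $R<N=\nu^{1+o(1)}$, and $f^*=0$ if the formula is satisfiable.

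Let $\vartheta=1/(4a^2)$ and $\varepsilon=\vartheta^2/(8a)$. We claim that the formula is satisfiable whenever some $x$ has $\norm x_0\leq ck$ and $f(x)\leq\varepsilon$. Each equation has a coefficient vector of norm at most $\sqrt{2a}$, so such an $x$ violates it by less than $\vartheta$. For every vertex $v$, fix an incident edge $e(v)$; isolated vertices may be ignored.

For a left vertex $v$, put $\Lambda_v=\{i:x_{e(v),i}\geq\vartheta\}$. If $i\in\Lambda_v$, then $x_{e,i}>0$ for every edge $e$ at $v$. Hence
\[
  \sum_{(v,w)\in E}|\Lambda_v|\leq\norm x_0\leq c|E| .
\]
For a right vertex $w$, the first group of equations gives a label $l_w$ with $\sum_{i:\,\pi_{e(w)}(i)=l_w}x_{e(w),i}\geq(1-\vartheta)/a$. For any edge $e=(v,w)$, the corresponding sum is at least $(1-\vartheta)/a-\vartheta$. So some $i$ with $\pi_e(i)=l_w$ has $x_{e,i}\geq a^{-2}-2\vartheta=2\vartheta$, and this $i$ belongs to $\Lambda_v$.

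Label each right vertex $w$ by $l_w$, and each left vertex $v$ by a uniformly random element of $\Lambda_v$. By Jensen's inequality, the expected fraction of satisfied edges is at least
\[
  \frac1{|E|}\sum_{(v,w)\in E}\frac1{|\Lambda_v|}\geq\frac1c>\eta .
\]
This proves the claim. Since $\varepsilon$ is a constant, an algorithm as in the theorem would decide 3-SAT in time $\exp(\nu^{1-\gamma+o(1)})$, which contradicts the hypothesis.
\qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{proof:stat}

The list $\mathcal L$ is independent of $(\mX,\xi)$. We condition on it and assume that it is complete. Here $\kappa=20\kappa_{\mS}$, so $n=O(\kappa_{\mS}k)$. Since $k\leq s\leq N^2$ and $\log N\leq k\log(eN/k)$, we have $\log K=O(m_0)$. The family \eqref{eq:family} therefore satisfies
\[
  \log|\mathcal J|\leq2\log K+(3k+2n)\log(eN/k)=O(m_0).
\]
For $J\in\mathcal J$, the subspace $F_J=\{x:\supp x\subset J\}+W$ has dimension at most $\bar k+R'=O(m_0)$. Apply Lemma~\ref{lem:gauss} with $t^2=2\log(3|\mathcal J|/\delta)$ and take a union bound. If $C$ is large enough, then with probability at least $1-\delta$, all $u\in\bigcup_JF_J$ satisfy
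\begin{equation}\label{eq:event}
  \frac14\norm u_{\mS}^2\leq\frac1m\norm{\mX u}^2\leq\frac94\norm u_{\mS}^2,
  \qquad|\langle\xi,\mX u\rangle|\leq C_1\sigma\sqrt{m_0}\,\norm{\mX u},
\end{equation}
with an absolute constant $C_1$. We assume this event.

\emph{The assumptions.} The function \eqref{eq:statf} is a non-negative convex quadratic, so Assumption~\ref{ass}(i) holds. Its Hessian $\bm H$ is given by
\[
  \langle x,\bm Hx\rangle=\min_{w\in W}\ \frac1m\norm{\mX(x+w)}^2+\lambda_-\norm w^2 .
\]
For $x=e_i$, let $-w$ be the orthogonal projection of $e_i$ onto $W$. Then $\norm w\leq1$ and $\norm{e_i+w}_{\mS}^2\leq\lambda_+$, and $e_i+w$ lies in some $F_J$. Hence $\bm H_{ii}\leq\frac94\lambda_++\lambda_-\leq L$, which is Assumption~\ref{ass}(ii).

Now let $x$ be supported in some $J\in\mathcal J$. Using \eqref{eq:event}, $\mS\succeq\lambda_-\mQ$ and the Cauchy--Schwarz inequality, we get
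\[
  \langle x,\bm Hx\rangle\geq\lambda_-\min_{w\in W}\Big(\frac14\norm{x+w}_{\mQ}^2+\norm w_{\mQ}^2\Big)\geq\frac{\lambda_-}5\norm x_{\mQ}^2 .
\]
So \eqref{eq:rsc} holds for all points supported in a common member of $\mathcal J$. This is all that Section~\ref{proof:main} uses, and the conclusion of Theorem~\ref{thm:main} follows.

\emph{The error.} We have $0\leq f^*\leq f(x^\circ)\leq\norm\xi^2/(2m)$ and $f(0)\leq\norm b^2/(2m)$. Consequently,
\[
  \norm{\mX\theta^j-b}^2\leq2m\,f(\hat x^j)\leq\norm\xi^2+2^{-j}\norm b^2 .
\]
The vector $u=\theta^j-x^\circ$ lies in some $F_J$, and $\mX\theta^j-b=\mX u-\xi$. Expanding the square and using \eqref{eq:event},
\[
  \norm{\mX u}^2\leq2\langle\xi,\mX u\rangle+2^{-j}\norm b^2
  \leq\tfrac12\norm{\mX u}^2+2C_1^2\sigma^2m_0+2^{-j}\norm b^2 .
\]
Therefore
\[
  \norm u_{\mS}^2\leq\frac4m\norm{\mX u}^2\leq16C_1^2\,\frac{\sigma^2m_0}m+2^{3-j}\,\frac{\norm b^2}m .
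\]
All minimizations of $f$ on a fixed support are linear systems, and $\log(1/\delta)\leq m$. This gives the stated cost.
\qed

\end{document}
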